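\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\be}{\bm{e}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\tQ}{\tilde{Q}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}[Theo]{Proposition}
\newtheorem{Lemm}[Theo]{Lemma}
\newtheorem{Coro}[Theo]{Corollary}

\title{Identifiability of graph components from one bit per pair of nodes:
A threshold in the latent dimension and application to embedding without
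node data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In graph component analysis, the link between two nodes is governed by a sum
of kernels, one for each latent component. The existing identifiability
theory needs a known link function, data vectors at the nodes, and more
levels of link weights than latent dimensions. This paper shows that one bit
per pair of nodes is enough. We assume only that a link is more likely than
not exactly when the sum is positive, which includes noiseless threshold
graphs. In latent dimension $d\geq6$, under nondegeneracy conditions, the
components are identifiable up to permutation and elementwise functions if
and only if no two kernels are quadratic of the same shape. Identifiability
also holds for $d=5$ outside explicit special classes of kernels, whereas
there are counterexamples for $d=2,3,4$. Thus, a large latent dimension
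helps. If the link probability is an unknown increasing function of the sum,
the threshold drops to exactly $d=3$, and this function is identified too.
Finally, we show that node data can be discarded: the graph alone determines
the latent dimension and the components, and a maximum score estimator
recovers the components from a single graph.
\end{abstract}

\section{Introduction}

A learned representation can be interpreted only to the extent that the data
determine it. In linear independent component analysis (ICA), the components
are determined when at most one of them is Gaussian \citep{comon}. Nonlinear
mixtures need more structure \citep{hp99}, such as temporal dependence
\citep{hm17} or auxiliary variables \citep{hst19}.

\citet{sasaki} proposed to take this structure from a graph. In his model,
each node has a $d$-dimensional latent vector and a data vector that is a
nonlinear mixture of it. The log-probability of a link weight
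$w\in\{0,\dots,K\}$ is, up to normalization, a sum of $d$ kernels, each of
which compares one component of the two nodes. His identifiability condition
requires $K\geq d$. For an unweighted graph, it therefore covers only $d=1$.
This leaves open whether latent components can be read from an ordinary
graph, particularly when the link function is unknown and the nodes carry no
data.

This paper answers the question affirmatively, using only the \emph{sign} of
the sum of kernels. In other words, we use the boundary between the pairs
that tend to be linked and those that do not. The kernels, the latent
distribution, the mixing function and the link noise are all unknown. For
$d\geq6$, we give a necessary and sufficient condition for identifiability
(Theorem~\ref{th:main}). The obstruction is a pair of quadratic kernels of
the same shape, which is the source of the rotational ambiguity in
inner-product and Euclidean distance models.

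A dimensionality condition appears in our theory as well, but it is a
\emph{lower} bound on $d$. Outside explicit special classes of kernels, the
sign identifies the components for $d\geq5$, and this fails for $d=2,3,4$
(Theorem~\ref{th:five} and Proposition~\ref{pr:low}). With an unknown
increasing link function, the threshold is exactly three
(Theorem~\ref{th:link}).

We then apply the theory to graphs without node data. The distribution of the
graph determines the dimension and the smooth structure of the latent space,
so that the preceding theorems carry over (Theorem~\ref{th:graph}). This
yields a consistent estimator of the components from one graph
(Corollary~\ref{co:est}).

\section{Data generative model with binary links}
\label{sec:model}

Let $\cS\subset\R^d$ be open, with $d\geq2$, and let $I_i$ be its projection
to the $i$-th axis. The latent vectors $\bs_1,\bs_2,\dots$ of the nodes are
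i.i.d.\ from a distribution $\nu$ with a positive density on $\cS$. Their
components may be dependent. Node $k$ carries the data vector
$\bm{x}_k=\bm{f}(\bs_k)$, where $\bm{f}$ is a smooth embedding. Smooth always
means $C^\infty$.

The \emph{score} of two latent vectors $\bs=(s_1,\dots,s_d)$ and
$\bv=(v_1,\dots,v_d)$ is
\begin{equation}
 Q(\bs,\bv)=\sum_{i=1}^d q_i(s_i,v_i).
\end{equation}
Each kernel $q_i:I_i\times I_i\to\R$ is symmetric, continuous, and smooth on
a dense open set. Given the latent vectors, the links $w_{kl}\in\{0,1\}$,
$k<l$, are independent with $\Pr(w_{kl}=1)=W(\bs_k,\bs_l)$, where $W$ is
symmetric and measurable. We consider two relations between $W$ and $Q$:
\begin{itemize}
\item \emph{Sign link}: $(W-\frac12)\,Q>0$ almost everywhere. Nothing else is
 assumed about $W$.
\item \emph{Monotone link}: $W=F(Q)$, where the unknown function $F$ is
 smooth with $F'>0$ on an open interval containing the range of $Q$.
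\end{itemize}
The sign link contains the threshold graph $W=1\{Q>0\}$, and it allows any
noise that depends on the pair and preserves the more likely outcome. The
level $\frac12$ can be replaced by any other level fixed in advance. The
binary case of the model in \citet{sasaki} is the monotone link with $F$ known
to be logistic.

\section{Identifiability theory}

We first fix the notion of identifiability and classify kernels, and then
state the conditions.

\subsection{Definition of identifiability}

Consider a competing model, whose ingredients carry a tilde. If the two models
have the same data manifold, then $\sigma=\tilde{\bm{f}}^{-1}\circ\bm{f}$ is a
diffeomorphism from $\cS$ to $\tilde{\cS}$. They give the same conditional
distribution of links given data if and only if
\begin{equation}
 W(\bs,\bv)=\tilde{W}(\sigma(\bs),\sigma(\bv))\quad\text{almost everywhere.}
 \label{eq:equiv}
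\end{equation}
We call $\sigma$ \emph{elementwise} if $\sigma_j(\bs)=\varphi_j(s_{\pi(j)})$
for a permutation $\pi$ and univariate functions $\varphi_j$. The model is
\emph{identifiable under the sign link} if \eqref{eq:equiv} forces $\sigma$ to
be elementwise for every competing model with a sign link. Identifiability
under the monotone link is defined in the same way.

We always take the domain $\cS$ of the true model to be convex. All
assumptions in this section concern the true model. The competitor may have
any domain and any kernels allowed by Section~\ref{sec:model}.

\subsection{Flat, curved and quadratic kernels}

With $\partial_1,\partial_2$ denoting derivatives in the two arguments, put
\[
 P_i=\partial_1q_i,\qquad P_i^*=\partial_2q_i,\qquad
 \kappa_i=\partial_1\partial_2q_i,\qquad
 r_i=\partial_1\partial_2\log|\kappa_i|.
\]
The kernel $q_i$ is \emph{curved} if $\kappa_i\neq0$ and $r_i\neq0$ on a dense
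open set. It is \emph{flat} if
\[
 q_i(s,v)=\varepsilon_i\,a_i(s)a_i(v)+b_i(s)+b_i(v)
\]
with $\varepsilon_i=\pm1$ and smooth $a_i,b_i$, where $a_i'$ never vanishes.
Flatness corresponds to quasi-Gaussianity in \citet{hm17}. An analytic kernel
with nowhere vanishing $\kappa_i$ is either flat or curved.

A flat kernel is \emph{quadratic of shape $c$} if $b_i-\varepsilon_ic\,a_i^2$
is an affine function of $a_i$. For example, $sv$ has shape $0$ and $-(s-v)^2$
has shape $-\frac12$.

The \emph{boundary} is the set $\{Q=0\}$, and we write
$\Sigma_{\bs}=\{\bv\in\cS:Q(\bs,\bv)=0\}$. A boundary pair $(\bs,\bv)$ is
\emph{regular} if each $q_i$ is smooth near $(s_i,v_i)$, all of
$P_i,P_i^*,\kappa_i$ are nonzero there, and
\[
 \rho:=\sum_{i=1}^d\frac{P_iP_i^*}{\kappa_i}\neq0.
\]
The last condition says that the boundary gradient $\nabla_{\bs}Q$ can be
turned in every direction by moving $\bv$ in $\Sigma_{\bs}$.

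\subsection{Identifiability from the sign}

Our main result is the following.

\begin{Theo}\label{th:main}
Let $d\geq6$, and assume the following:
\begin{enumerate}
\item[(A1)] Every kernel is flat or curved.
\item[(A2)] For a dense set of $\bs\in\cS$, there is a regular boundary pair
 $(\bs,\bv)$.
\item[(A3)] At least three kernels are curved.
\end{enumerate}
Then the model is identifiable under the sign link if and only if no two
kernels are quadratic of the same shape.
\end{Theo}

See Appendix~\ref{app:main} for the proof. The usual argument in nonlinear
ICA differentiates an equality between two additive functions. Here, we only
have $\tQ=\lambda Q$ near the boundary, and the unknown factor $\lambda$
depends on all $2d$ variables. It adds an unknown matrix of rank at most two
to each Hessian. The main step removes this matrix, by counting the diagonal
quadratic forms that can vanish on a subspace of small codimension.

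Assumption~(A2) requires that typical nodes have both likely and unlikely
partners, separated somewhere in a regular way. Assumption~(A3) cannot simply
be omitted. On the positive orthant, take
$Q=\bs^\top\bv+b(\bs)+b(\bv)$, where $b(\bs)=\sum_ic_is_i^2$ with distinct
$c_i\in(-\frac12,0)$. The shapes are distinct, and (A2) holds because
$\Sigma_{\bs}$ is a piece of an ellipsoid on which
$\rho=\sum_i(4c_i^2-1)s_iv_i<0$. However, the inversion
$\bs\mapsto\bs/b(\bs)$ divides $Q$ by $b(\bs)b(\bv)>0$ and thus preserves its
sign.

\subsection{The dimensionality threshold}

For most kernels, five dimensions suffice. An \emph{exponential polynomial} is
a solution of a nontrivial homogeneous linear differential equation with
constant coefficients.

\begin{Theo}\label{th:five}
Let $d=5$ and assume (A2). For each $i$, each $s_i$, and each interval of
$v_i$ along which $q_i$ is smooth and $\partial_2q_i\neq0$, assume the
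following about functions of $v_i$:
\begin{enumerate}
\item[(B1)] $\partial_1q_i$ is not an exponential polynomial in $q_i$.
\item[(B2)] $1$, $q_i$, $\partial_1q_i$ and $\partial_1^2q_i$ are linearly
 independent.
\end{enumerate}
Then the model is identifiable under the sign link.
\end{Theo}

\begin{Prop}\label{pr:low}
For each $d\in\{2,3,4\}$, there is a model with only curved kernels that
satisfies (A2), (B1) and (B2) and is not identifiable under the sign link.
\end{Prop}

Appendices~\ref{app:five} and~\ref{app:low} contain the proofs. For curved
kernels satisfying (B1) and (B2), the threshold is therefore exactly five. We
do not know whether Theorem~\ref{th:main} holds for $d=5$ without these two
assumptions.

\subsection{Unknown monotone link}

Under a monotone link, all level sets of $Q$ are available. This lowers the
threshold and makes (A2) and (A3) unnecessary.

\begin{Theo}\label{th:link}
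Let $d\geq3$ and assume (A1). If two models with monotone links satisfy
\eqref{eq:equiv}, then there are constants $\alpha>0$ and $\beta$ with
\[
 \tQ(\sigma(\bs),\sigma(\bv))=\alpha Q(\bs,\bv)+\beta,
\]
and hence $F(t)=\tilde F(\alpha t+\beta)$ on the range of $Q$. The model is
identifiable under the monotone link if and only if no two kernels are
quadratic of the same shape. Both statements fail for $d=2$.
\end{Theo}

This is proved in Appendix~\ref{app:link}. When $\sigma$ is elementwise, the
displayed identity also determines each kernel, up to an additive constant and
the common factor $\alpha$.

Theorem~\ref{th:link} shows that the condition $K\geq d$ in
\citet[Corollary~5]{sasaki} is not intrinsic to the model. The experiments in
that paper use kernels proportional to $s_iv_i$. With two link states, these
all have shape $0$ and thus belong to the exceptional class.

\section{Related works}

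The closest results in nonlinear ICA use dependence between two vectors.
\citet{hm17}, \citet[Theorem~2]{snica} and \citet{so23} identify components
from an additive joint log-density, under conditions that restrict
quasi-Gaussian behavior. \citet{mh24} treat interacting groups of variables.
With a known logistic link, the score of a binary graph is observable, and
their cross-derivative technique applies to it. Our Lemma~\ref{le:add} is a
variant of that technique, and the condition of distinct shapes is analogous
to that of distinct autocorrelations in \citet{sobi}. What is new here is that
the additive function is not observed at all: only its zero set, or its family
of level sets, is available.

Latent space models of networks \citep{hoff} typically fix the geometry and
determine the positions up to rotation. Uniqueness results for ordinal
embedding \citep{kvl} and for geometric graphs in normed spaces
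\citep{balister} also start from a given geometry. Here, the kernels are
unknown functions, and the aim is to recover the axes. \citet{gao} identifies
an unknown link in a network model whose homophily covariates are observed.
The sign link and the estimator in Section~\ref{sec:est} follow the maximum
score approach of \citet{manski}.

Geometrically, the boundary is a real analogue of the hypersurface
$\sum_iq_i(z_i,\bar z_i)=0$ in $\mathbb{C}^d$, and $\rho\neq0$ corresponds to
Levi nondegeneracy. Our dimension count was suggested by the use of the
curvature tensor of \citet{cm} in rigidity problems; see \citet{ehz} for
hypersurfaces embedded in hyperquadrics and \citet{mm} for generalized
ellipsoids. No result of that theory is used below.

\section{Application to graph embedding}

This section discards the data vectors, so that only the links are observed.

\subsection{Identifiability without node data}

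Without data vectors, two models need not have the same dimension, and no
diffeomorphism between them is given. The next theorem constructs one.

\begin{Theo}\label{th:graph}
Consider two models with sign links, of dimensions $d,\tilde d\geq2$, each of
which satisfies the following:
\begin{enumerate}
\item[(C1)] $\cS$ is bounded and is the interior of its closure $\bar{\cS}$.
 The score extends continuously to $\bar{\cS}\times\bar{\cS}$, and
 $Q(\bs,\cdot)\neq0$ almost everywhere on $\cS$ for each $\bs\in\bar{\cS}$.
\item[(C2)] For distinct $\bs,\bs'\in\bar{\cS}$, there is $\bv\in\cS$ with
 $Q(\bs,\bv)Q(\bs',\bv)<0$.
\item[(C3)] For each $\bs\in\cS$, the set $\Sigma_{\bs}$ is nonempty, and the
 points $\bv$ for which $(\bs,\bv)$ is regular are dense in it.
\end{enumerate}
If the models give the same distribution of $(w_{kl})_{k<l\leq n}$ for every
$n$, then $d=\tilde d$, and there is a diffeomorphism
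$\sigma:\cS\to\tilde{\cS}$ that maps $\nu$ to $\tilde\nu$ and satisfies
\eqref{eq:equiv}.
\end{Theo}

The proof is in Appendix~\ref{app:graph}. Assumption~(C2) says that different
latent points have different neighborhoods. By Theorem~\ref{th:graph}, the
sufficient conditions in Theorems~\ref{th:main} and~\ref{th:five} apply to the
graph alone, within the class of models satisfying (C1)--(C3). The same is
true of Theorem~\ref{th:link} when the links are normalized by $F(0)=\frac12$.

\subsection{Maximum score graph component analysis}
\label{sec:est}

Let $\mathcal{M}$ be a class of pairs $(\tQ,\tilde\nu)$ on the domain $\cS$.
We assume that each pair is as in Section~\ref{sec:model} and satisfies
(C1)--(C3), and that $\mathcal{M}$ is compact for uniform convergence of
scores and weak convergence of distributions. Given a graph on $n$ nodes, we
maximize
\begin{equation}
 \sum_{k<l}\Bigl(w_{kl}-\frac12\Bigr)\sgn\tQ(\by_k,\by_l)
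 \label{eq:score}
\end{equation}
over $(\tQ,\tilde\nu)\in\mathcal{M}$ and over positions
$\by_1,\dots,\by_n\in\cS$ whose empirical distribution is within
$1$-Wasserstein distance $1/\log n$ of $\tilde\nu$. Let
$\hat{\by}_1,\dots,\hat{\by}_n$ be the positions of any maximizer.

\begin{Coro}\label{co:est}
Suppose that the true model has a sign link and $(Q,\nu)\in\mathcal{M}$.
Suppose also that it satisfies the sufficient conditions for identifiability
in Theorem~\ref{th:main} or Theorem~\ref{th:five}. Then, almost surely,
\[
 \inf_{h}\ \frac1n\sum_{k=1}^n\|\bs_k-h(\hat{\by}_k)\|\longrightarrow0,
\]
where $h$ ranges over the elementwise diffeomorphisms of $\cS$.
\end{Coro}

Appendix~\ref{app:est} gives the proof. The corollary is a statistical
statement; we do not claim that \eqref{eq:score} can be maximized efficiently.

\section{Illustration on geometric graphs}
\label{sec:ex}

Let $\cS$ be bounded and convex, and let
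\[
 Q(\bs,\bv)=\delta-\sum_{i=1}^d\phi_i(s_i-v_i).
\]
Suppose that, on the relevant interval, each $\phi_i$ is even and $C^1$ with
$\phi_i(0)=0$. For positive arguments, suppose that $\phi_i$ is analytic,
$\phi_i''>0$, and $\log\phi_i''$ is not affine. Take $\delta>0$ so small that
$Q(\bs,\cdot)$ has a negative value for every $\bs\in\bar{\cS}$.

All kernels are curved, since $\kappa_i=\phi_i''$ and $r_i=-(\log\phi_i'')''$.
A boundary pair is regular whenever $s_i\neq v_i$ for all $i$, since
$\rho=-\sum_i(\phi_i')^2/\phi_i''<0$. Each $\Sigma_{\bs}$ is a nonempty open
piece of a strictly convex $C^1$ hypersurface, which gives (A2), (C1) and
(C3). If (C2) failed, two different translates of this hypersurface would
share a point and the outer normal there, contrary to strict convexity. Hence
the graph alone identifies the components when $d\geq6$.

For the $\ell_p$ geometric graph, $\phi_i(x)=|x|^p$ with $1<p<\infty$. With
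$u=|s_i-v_i|^p$, the functions $\partial_1q_i$ and $\partial_1^2q_i$ are
nonzero multiples of $u^{1-1/p}$ and $u^{1-2/p}$. Thus (B1) and (B2) hold if
$p\neq2$, and the axes are identifiable for all $d\geq5$. This holds against
competitors with arbitrary kernels satisfying (C1)--(C3), whether or not they
come from a norm. For $p=2$, all kernels have shape $-\frac12$, and the axes
can be rotated.

\section{Conclusion}

We showed that the boundary between likely and unlikely links determines the
latent components of a graph, without a known link function and without node
data. The dimensionality condition is a lower bound. For the sign link, six
dimensions give an exact criterion, five suffice outside special classes of
kernels, and four do not. For a monotone link, the threshold is three. The
special kernels in dimension five, a classification without (A3), and
efficient estimation remain open.

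\appendix

\section{Useful lemmas}

In Appendices~A--E, $\sigma$ is a diffeomorphism, $\by=\sigma(\bs)$ and
$\bz=\sigma(\bv)$. We regard $Q$ and $\tQ$ as functions of the same pair of
points, in either system of coordinates.

Let $\bth_1,\dots,\bth_d$ be the standard basis of $\R^d$. For two vectors, we
write $\bm{a}\bm{b}=(\bm{a}\bm{b}^\top+\bm{b}\bm{a}^\top)/2$. This identifies
symmetric matrices with homogeneous quadratic polynomials in the $\bth_j$. Let
$\cD=\spn(\bth_1^2,\dots,\bth_d^2)$ be the space of diagonal matrices. We
write $\equiv$ for equality modulo $\cD$.

Put $\be_i=\nabla_{\by}s_i$, $H_i=\nabla_{\by}^2s_i$ and
$U_i=\partial_1^2q_i$. Let $A(\bs)$ be the invertible matrix with columns
$\be_i$. The chain rule gives
\begin{equation}
\begin{gathered}
 \bL:=\nabla_{\by}Q=\sum_iP_i\be_i,\qquad
 \nabla_{\by}^2Q=\sum_i\bigl(U_i\be_i^2+P_iH_i\bigr),\\
 \nabla_{\by}\nabla_{\bz}^\top Q=A(\bs)\diag(\kappa_i)A(\bv)^\top.
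\end{gathered}
\label{eq:chain}
\end{equation}
The entries $L_j=\sum_iA_{ji}P_i$ of $\bL$ are independent linear forms in
$P_1,\dots,P_d$.

A matrix is \emph{monomial} if it has exactly one nonzero entry in each row
and column. If $A$ is monomial on a dense subset of $\cS$, then it is monomial
everywhere, with a constant pattern, by continuity and invertibility. Since
$\cS$ is convex, $\sigma$ is then elementwise.

\begin{Lemm}\label{le:diag}
For a subspace $R\subset\R^d$, let $\cD_R$ be the kernel of the natural map
$\cD\to\mathrm{Sym}^2(\R^d/R)$, that is, the space of diagonal forms in the
ideal generated by $R$. Then $\dim\cD_R\leq\dim R$. If equality holds, $R$ has
a basis of vectors with at most two nonzero entries each.
\end{Lemm}
\begin{proof}
Some $d-\dim R$ of the $\bth_j$ form a basis of $\R^d/R$. Their squares are
independent, which proves the inequality. In the case of equality, the square
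of each remaining $\bth_j$ has no cross term in this basis. Hence
$\bth_j-c\,\bth_l\in R$ for some basis vector $\bth_l$ and some $c\in\R$.
These $\dim R$ vectors are independent.
\end{proof}

Near a regular boundary pair, we use the coordinates $(\bs,\bm{t})$, where
$t_i=q_i(s_i,v_i)$. The boundary becomes $\{\sum_it_i=0\}$. For fixed $\bs$,
we call this set of $\bm{t}$ the \emph{slice}. On a slice, $\be_i$ and $H_i$
are constant, while $P_i$ and $U_i$ depend on $t_i$ only. A dot denotes
$\partial/\partial t_i$. Differentiating
$\partial_1q_i=P_i(s_i,q_i)$ gives
\begin{equation}
 \dot P_i=\frac{\kappa_i}{P_i^*}\neq0,\qquad
 U_i=\frac{\partial P_i}{\partial s_i}+P_i\dot P_i,\qquad
 \frac{\partial}{\partial t_i}\frac{\dot U_i}{\dot P_i}=\frac{r_i}{P_i^*}.
 \label{eq:dots}
\end{equation}
Let $\cT$ be the space of constant vector fields
$\sum_ic_i\,\partial/\partial t_i$ with $\sum_ic_i=0$. It is spanned by the
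fields $X_{ik}=\partial/\partial t_i-\partial/\partial t_k$.

\begin{Lemm}\label{le:span}
At a regular boundary pair, $X\mapsto X\bL$ is injective on $\cT$, and
$\R^d=\spn(\bL)\oplus\cT\bL$. In particular, no nonzero linear functional
annihilates $\bL$ on an open piece of a slice.
\end{Lemm}
\begin{proof}
In the basis $(\dot P_i\be_i)_i$, the vector $X\bL$ has coordinates $c_i$,
whose sum is zero. The vector $\bL$ has coordinates $P_i/\dot P_i$, whose sum
is $\rho\neq0$. A functional that annihilates $\bL$ on an open piece also
annihilates $\cT\bL$ there, and so it is zero.
\end{proof}

If two models with sign links satisfy \eqref{eq:equiv}, then
\begin{equation}
 Q\tQ>0\quad\text{almost everywhere.}
 \label{eq:sign}
\end{equation}
The sufficiency proofs of Theorems~\ref{th:main} and~\ref{th:five} use only
\eqref{eq:sign}.

\begin{Lemm}\label{le:basic}
Assume \eqref{eq:sign}. Every neighborhood of a regular boundary pair contains
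a nonempty open piece $\cB$ of the boundary, consisting of regular pairs, with
the following properties. All $L_j$ are nonzero on $\cB$. The projections of
$\cB$ to $(s_i,v_i)$ and to $(y_j,z_l)$ are submersions for all $i,j,l$. Near
$\cB$, we have $\tQ=\lambda Q$ with $\lambda$ smooth and nonzero. Finally,
with $\bmu=-2\nabla_{\by}\lambda/\lambda$,
\begin{equation}
 \sum_i\bigl(U_i\be_i^2+P_iH_i\bigr)\equiv\bL\bmu\qquad\text{on }\cB.
 \label{eq:basic}
\end{equation}
\end{Lemm}
\begin{proof}
Lemma~\ref{le:span} gives a piece on which all $L_j$ are nonzero. Each stated
projection is then a submersion, because $Q$ has a nonzero derivative in some
other coordinate. We can therefore shrink the piece so that all $\tilde q_j$
are smooth near it.

Since $Q$ changes sign across $\cB$ and $Q\tQ\geq0$ everywhere, $\tQ$ vanishes
on $\cB$. Thus $\tQ=\lambda Q$ with smooth $\lambda$. Suppose that $\lambda=0$
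on all of $\cB$. Then $\nabla\tQ=0$ on $\cB$. By the submersion property, each
$\tilde q_j$ is constant near the projection of a point of $\cB$. Hence $\tQ$
vanishes on an open set, contrary to \eqref{eq:sign}. We may thus shrink $\cB$
so that $\lambda\neq0$. On $\cB$, the diagonal matrix $\nabla_{\by}^2\tQ$
equals $\lambda\nabla_{\by}^2Q+2\bL\,\nabla_{\by}\lambda$, which gives
\eqref{eq:basic}.
\end{proof}

\begin{Lemm}\label{le:add}
Assume (A1), and that no two kernels are quadratic of the same shape. Suppose
that every nonempty open subset of $\cS$ contains a nonempty open set $\cU$
with the following property: for some nonempty open $\cV\subset\cS$, the score
$Q$ is smooth on $\cU\times\cV$, and both $\nabla_{\by}^2Q$ and
$\nabla_{\by}\nabla_{\bz}^\top Q$ are diagonal there. Then $\sigma$ is
elementwise.
\end{Lemm}
\begin{proof}
We show that $A$ is monomial. This property is unchanged if we replace $s_i$
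by $a_i(s_i)$ for each flat kernel, and the domain remains connected. After
this change, flat kernels have $\kappa_i=\varepsilon_i$ and $U_i=b_i''(s_i)$.
Shrink $\cU$ and $\cV$ so that $\kappa_i\neq0$ and $r_i\neq0$ for the curved
kernels.

By \eqref{eq:chain}, row $j$ of $A(\bs)\diag(\kappa_i)$ is a nonzero multiple
of row $j$ of $A(\bv)^{-\top}$. Hence the support of row $j$ of $A$ is
constant on $\cU$. If it contains two indices $i\neq k$, then
\[
 \frac{A_{ji}(\bs)\,\kappa_i(s_i,v_i)}{A_{jk}(\bs)\,\kappa_k(s_k,v_k)}
\]
depends only on $\bv$. Applying $\partial_{s_i}\partial_{v_i}$ to the
logarithm of its absolute value gives $r_i=0$, and likewise $r_k=0$. So both
kernels are flat, and $A_{ji}/A_{jk}$ is constant on $\cU$.

The direction of each row of $A$ is thus a smooth function on $\cS$ whose
derivative vanishes on a dense set. It is therefore constant. We can write
$A(\bs)=\Lambda(\bs)M$ with $\Lambda$ diagonal and $M$ constant. In the linear
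coordinates $\bm{\eta}$ given by $\bs=M^\top\bm{\eta}$, each $\eta_j$ is
locally a function of $y_j$ alone. Consequently, $M\diag(U_i)M^\top$ and
$M\diag(\kappa_i)M^\top$ are diagonal on $\cU\times\cV$, and so is
$M\diag(U_i/\kappa_i)M^{-1}$.

Suppose that a row of $M$ has nonzero entries at $i\neq k$. Both kernels are
flat, and the row is an eigenvector of $\diag(U_i/\kappa_i)$. Hence
$\varepsilon_ib_i''(s_i)=\varepsilon_kb_k''(s_k)$ on a dense subset of $\cS$,
and so on all of $\cS$. Both sides must then be the same constant, which means
that the kernels are quadratic of the same shape. This is excluded, so $M$ is
monomial.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
\label{app:main}

\paragraph{Necessity.}
Let $q_1,q_2$ be quadratic of shape $c$. Put
$\bm{a}=(a_1(s_1),a_2(s_2))^\top$, define $\bm{a}'$ from $\bv$ in the same
way, and let $E=\diag(\varepsilon_1,\varepsilon_2)$. Then
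\[
 q_1+q_2=\bm{a}^\top E\bm{a}'
 +c\,(\bm{a}^\top E\bm{a}+\bm{a}'^\top E\bm{a}')
 +\bm{\gamma}^\top(\bm{a}+\bm{a}')+\gamma_0
\]
for constants $\bm{\gamma},\gamma_0$. Choose a nonmonomial rotation or
hyperbolic rotation $O$ with $O^\top EO=E$. The score is also a sum of kernels
in the coordinates $(O\bm{a},s_3,\dots,s_d)$. Transporting $W$, $\nu$ and
$\bm{f}$ to these coordinates gives a competitor with a nonelementwise
$\sigma$. This argument works for both types of link.

\paragraph{Sufficiency.}
We verify the hypothesis of Lemma~\ref{le:add}. Given a nonempty open subset
of $\cS$, Assumption~(A2) and Lemma~\ref{le:basic} provide a piece $\cB$ whose
points have $\bs$ in this subset.

If $\ddot P_i=0$ on an open set of $(s_i,t_i)$, then \eqref{eq:dots} shows
that $U_i$ is affine in $t_i$, and thus $r_i=0$. We may therefore shrink $\cB$
so that $r_i\neq0$ and $\ddot P_i\neq0$ for every curved kernel. We also take
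$\cB$ to be the product of a ball of $\bs$ and a convex piece of the slice. In
Steps~1--3, $\bs$ is fixed.

Let $X=X_{12}$, $\bxi=X\bL$, $R_0=\spn(\bL,\bxi)$, and
$\cY=\spn\{X_{ik}:i,k\geq3\}$, so that $\dim\cY=d-3$. For $Y\in\cY$, the
operator $XY$ annihilates every function of a single $t_i$. It thus
annihilates $\bL$ and the left side of \eqref{eq:basic}. Hence
\begin{equation}
 J(Y):=\bL\,(XY\bmu)+\bxi\,(Y\bmu)+(Y\bL)(X\bmu)\in\cD .
 \label{eq:J}
\end{equation}
At each point, $J$ is linear in $Y$. By Lemma~\ref{le:span},
$R_0\oplus\cY\bL$ is a direct sum of dimension $d-1$.

\emph{Step 1: $X\bmu\in R_0$.}
Otherwise, $R=\spn(\bL,\bxi,X\bmu)$ has dimension three on an open piece of
the slice. By \eqref{eq:J}, $J(Y)\in\cD_R$. The image of $J(Y)$ in
$\mathrm{Sym}^2(\R^d/R_0)$ is $(Y\bL)(X\bmu)$. For $Y\neq0$, this is a product
of two nonzero vectors, so $J(Y)\notin\cD_{R_0}$. Lemma~\ref{le:diag} now gives
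\[
 d-3\leq\dim\cD_R-\dim\cD_{R_0}\leq3 .
\]
This is a contradiction if $d\geq7$.

If $d=6$, we obtain $\dim\cD_R=3$ and $\cD_{R_0}=0$. By Lemma~\ref{le:diag},
$R$ has a basis of three vectors with at most two nonzero entries each. Since
$\bL\in R$ has six nonzero entries, their supports partition $\{1,\dots,6\}$
into three pairs. On each pair $\{j,l\}$, the vector $\bxi$ is proportional to
$\bL$:
\begin{equation}
 \xi_jL_l-\xi_lL_j=0 .
 \label{eq:pair}
\end{equation}
There are finitely many partitions, and \eqref{eq:pair} is a closed condition.
Hence one partition satisfies \eqref{eq:pair} on a smaller open piece. The
vector $\bxi$ is not supported on a single pair $\{j,l\}$, because
$\xi_j^2\bth_j^2-\xi_l^2\bth_l^2$ would then be a nonzero element of
$\cD_{R_0}$. So at least two of the functionals
$\bm{u}\mapsto\xi_ju_l-\xi_lu_j$ are nonzero, and they are independent because
their supports are disjoint. They annihilate $\bxi$ and $\bL$. Applying
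$Y\in\cY$ to \eqref{eq:pair} and using $Y\bxi=0$ shows that they annihilate
$\cY\bL$ as well. Two independent functionals on $\R^6$ cannot annihilate a
subspace of dimension five. This proves Step~1, and the same proof applies to
every $X_{ik}$.

\emph{Step 2: $\bmu$ is constant on the slice.}
By Lemma~\ref{le:span}, the rule $T\bL\mapsto T\bmu$, for $T\in\cT$, defines a
linear map of $\R^d/\spn(\bL)$ at each point. By Step~1, every $X_{ik}\bL$ is
an eigenvector. For distinct $i,k,m$, the vectors $X_{ik}\bL$, $X_{km}\bL$ and
$X_{mi}\bL$ are pairwise independent in the quotient and sum to zero, so their
eigenvalues agree. The map is therefore a scalar $\psi$.

Now \eqref{eq:J} shows that $J(Y)\in\cD_{R_0}$, and that $J(Y)$ equals
$2\psi\,\bxi\,(Y\bL)$ modulo multiples of $\bL$. If $\psi\neq0$, then $J$ is
injective, and Lemma~\ref{le:diag} gives $d-3\leq2$, which is false. Thus
$\psi=0$, and $T\bmu=\beta_T\bL$ with a smooth function $\beta_T$ for each
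$T\in\cT$. The identity $XY\bmu=YX\bmu$ becomes
\[
 (X\beta_Y)\bL+\beta_Y\bxi=(Y\beta_X)\bL+\beta_X\,Y\bL .
\]
For $0\neq Y\in\cY$, the vectors $\bL,\bxi,Y\bL$ are independent, so
$\beta_X=0$. The same holds for every $X_{ik}$.

\emph{Step 3: $\be_i$ lies on a coordinate axis for each curved kernel.}
Put $G_i=H_i-\be_i\bmu$, which is constant on the slice. By \eqref{eq:basic},
$\sum_i(U_i\be_i^2+P_iG_i)\equiv0$. Apply $X_{ik}$, and note that $t_i$ and
$t_k$ vary independently on the slice. It follows that there is a constant
matrix $N$ with
\begin{equation}
 \dot U_i\be_i^2+\dot P_iG_i\equiv N\qquad(i=1,\dots,d).
 \label{eq:N}
\end{equation}
Dividing by $\dot P_i$, differentiating, and using \eqref{eq:dots}, we get
\[
 \frac{r_i}{P_i^*}\,\be_i^2\equiv-\frac{\ddot P_i}{\dot P_i^{\,2}}\,N .
\]
Both coefficients are nonzero for a curved kernel.

Suppose that $N\notin\cD$. By (A3), there are three independent vectors
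$\be_i$ whose squares have proportional, nonzero off-diagonal parts. These
vectors have the same support, which has at least three elements by
independence. But for a vector with at least three nonzero entries, the
off-diagonal part of its square determines the ratios of all these entries.
The three vectors would be proportional, a contradiction. Hence $N\equiv0$.
For each curved kernel, we conclude that $\be_i^2\equiv0$ and $G_i\equiv0$.

\emph{Step 4: the Hessians are diagonal.}
Step~3 holds for all $\bs$ in a ball. Hence, for a curved kernel, $s_i$ is
locally a function of a single $y_j$, and $H_i\equiv0$. Since $G_i\equiv0$, we
get $\be_i\bmu\equiv0$, so $\bmu$ is a multiple of $\be_i$. This holds for
more than one $i$. Therefore $\bmu=0$, that is, $\nabla_{\by}\lambda=0$ on
$\cB$.

Equation~\eqref{eq:N} now reads $\dot U_i\be_i^2+\dot P_iH_i\equiv0$ for every
$i$. This identity involves only $(\bs,t_i)$, so it holds in a full
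neighborhood of a point of $\cB$. Thus the off-diagonal part of
$\nabla_{\by}^2Q$ does not depend on $\bm{t}$ there. It vanishes on $\cB$ by
\eqref{eq:basic}, and hence in the neighborhood.

Shrink $\cB$ and repeat the argument with $\bs$ and $\bv$ exchanged. We obtain
that $\nabla_{\bz}\lambda=0$ on $\cB$ and that $\nabla_{\bz}^2Q$ is diagonal
nearby. On $\cB$, we then have
$\nabla_{\by}\nabla_{\bz}^\top\tQ=\lambda\nabla_{\by}\nabla_{\bz}^\top Q$, so
$\partial_{y_j}\partial_{z_l}Q=0$ on $\cB$ for $j\neq l$. Since
$\nabla_{\by}^2Q$ and $\nabla_{\bz}^2Q$ are diagonal, this derivative depends
locally only on $(y_j,z_l)$. The projection of $\cB$ to $(y_j,z_l)$ is open,
so the derivative vanishes in a full neighborhood. Lemma~\ref{le:add} now shows
that $\sigma$ is elementwise. \qed

\section{Proof of Theorem~\ref{th:five}}
\label{app:five}

Take $\cB$ from Lemma~\ref{le:basic} and fix $\bs$ in its projection. By (A2),
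such points $\bs$ are dense, so it suffices to show that $A(\bs)$ is monomial.

By \eqref{eq:basic}, the off-diagonal entries of $M=\nabla_{\by}^2Q$ on the
slice are $M_{jk}=(L_j\mu_k+L_k\mu_j)/2$. For distinct $j,k,l,m$, it follows
that
\[
 M_{jk}L_lL_m+M_{lm}L_jL_k-M_{jl}L_kL_m-M_{km}L_jL_l=0 .
\]
Substituting \eqref{eq:chain}, we obtain
\begin{equation}
 \sum_{i=1}^5U_i\,\Omega_i+C=0,\qquad
 \Omega_i=(A_{ji}L_m-A_{mi}L_j)(A_{ki}L_l-A_{li}L_k),
 \label{eq:five}
\end{equation}
where $C$ is a cubic form in $P_1,\dots,P_5$. The quadratic form $\Omega_i$
does not involve $P_i$. Each monomial in \eqref{eq:five} depends on at most
three of the five variables $t_i$.

We claim that $\Omega_i$ has no cross terms in $P_1,\dots,P_5$. By symmetry,
it suffices to consider the coefficient $\alpha$ of $P_2P_3$ in $\Omega_1$.
Apply to \eqref{eq:five} the product of the nine fields $X_{ii'}$ with $i<i'$
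and $(i,i')\neq(4,5)$. A monomial is annihilated as soon as it omits both
variables of one of these fields. Only the monomials involving exactly
$t_1,t_2,t_3$ can survive. Their sum has the form
\[
 G=\alpha\,U_1P_2P_3+P_1(\alpha'U_2P_3+\alpha''P_2U_3+\gamma P_2P_3).
\]
Since $t_1,t_2,t_3$ are free on the slice, we have, with
$D_i=\partial/\partial t_i$,
\[
 D_2^2D_3^2(D_2-D_1)(D_3-D_1)(D_2-D_3)\,D_1^2G=0
\]
on a product of three intervals.

Let $\mathcal{C}_i$ be the space of smooth functions on the $i$-th interval,
and $\mathcal{E}_i$ the subspace of exponential polynomials. We project the
last identity to the algebraic tensor product
\[
 \mathcal{C}_1\otimes(\mathcal{C}_2/\mathcal{E}_2)
 \otimes(\mathcal{C}_3/\mathcal{E}_3).
\]
The quotient $\mathcal{C}_i/\mathcal{E}_i$ is a torsion-free $\R[D_i]$-module,
so its finitely generated submodules are free. Every element of the tensor
product therefore lies in a finite direct sum of copies of the polynomial
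module $\mathcal{C}_1[D_2,D_3]$. By considering the terms of top degree in
$D_2,D_3$, we see that $D_2$, $D_3$, $D_2-D_1$, $D_3-D_1$ and $D_2-D_3$ are
all injective. Hence the image of $D_1^2G$ is zero. This image has the form
\[
 \alpha\,\ddot U_1\otimes[P_2]\otimes[P_3]+\ddot P_1\otimes(\cdots).
\]
By (B1), $[P_2]$ and $[P_3]$ are nonzero. By (B2), $\ddot U_1$ and $\ddot P_1$
are linearly independent. Thus $\alpha=0$, as claimed.

Suppose that column $i$ of $A$ has two nonzero entries, say $A_{1i}$ and
$A_{2i}$. Take $(j,k,m)=(1,2,3)$ and $l=4,5$ in \eqref{eq:five}. The two
resulting forms $\Omega_i$ share the nonzero factor $A_{1i}L_3-A_{3i}L_1$, and
their other factors are independent. Both forms are diagonal in
$P_1,\dots,P_5$. This contradicts Lemma~\ref{le:diag}, applied in the basis
$P_1,\dots,P_5$ with $\dim R=1$. Hence $A(\bs)$ is monomial. \qed

\section{Proof of Proposition~\ref{pr:low}}
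\label{app:low}

Let $\cS=(-\frac12,\frac12)^d$ and $\Delta_i=s_i-v_i$, with the convention
$s_i=v_i=0$ for $i>d$. For small $\delta>0$, put
\begin{align*}
 Q&=\delta+\log\cos\Delta_1+\log\cos\Delta_2
   -\log\cosh\Delta_3-\log\cosh\Delta_4,\\
 \tQ&=e^\delta\cos(\Delta_1+\Delta_2)+e^\delta\cos(\Delta_1-\Delta_2)
   -\cosh(\Delta_3+\Delta_4)-\cosh(\Delta_3-\Delta_4).
\end{align*}
The addition formulas give $\tQ=2\cosh\Delta_3\cosh\Delta_4\,(e^Q-1)$, so the
two scores have the same sign. Moreover, $\tQ$ is a sum of kernels in the
first $d$ entries of $(s_1+s_2,\,s_1-s_2,\,s_3+s_4,\,s_3-s_4)$. This change of
coordinates is not elementwise.

The score $Q$ has the form in Section~\ref{sec:ex}, so its kernels are curved
and (A2) holds. For $t=\log\cos\Delta$, we have $P=\pm\sqrt{e^{-2t}-1}$ and
$U=-e^{-2t}$. For $t=-\log\cosh\Delta$, we have $P=\pm\sqrt{1-e^{2t}}$ and
$U=-e^{2t}$. In both cases, $P$ does not extend to an entire function of $t$,
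whereas $1,t,U$ are independent entire functions. This gives (B1) and (B2).
\qed

\section{Proof of Theorem~\ref{th:link}}
\label{app:link}

By \eqref{eq:equiv} and continuity, $\tQ=\Phi(Q)$, where
$\Phi=\tilde F^{-1}\circ F$ is smooth and $\Phi'>0$. Put
$\psi=-\Phi''(Q)/\Phi'(Q)$. Wherever the kernels are smooth, the diagonality
of $\nabla_{\by}^2\tQ$ gives
\begin{equation}
 \nabla_{\by}^2Q\equiv\psi\,\bL^2 .
 \label{eq:psi}
\end{equation}
Suppose that $\psi$ is not identically zero. By (A1), there is a product of
open sets $\cU\times\cV$ on which all kernels are smooth, all $\kappa_i$ are
nonzero, and $\psi\neq0$.

Fix $\bs\in\cU$ and use $(P_1,\dots,P_d)$ as local coordinates for $\bv$. Take
distinct $j,k,l$. With gradients in these coordinates, put
\[
 \bm{\alpha}^j=\nabla\log|\psi L_j|,\qquad
 \bm{\beta}^j=\bm{\alpha}^k-\bm{\alpha}^l=\nabla\log|L_k/L_l|,
\]
and cyclically. We work at a generic point. There, the support $S_j$ of
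$\bm{\beta}^j$ is the union of the supports of rows $k$ and $l$ of $A$. In
particular, $|S_j|\geq2$.

By \eqref{eq:chain} and \eqref{eq:psi}, both $(\psi L_j)L_k$ and
$(\psi L_j)L_l$ are sums of functions of a single $P_i$. For $i\neq m$, apply
$\partial_{P_i}\partial_{P_m}$ to them, divide by $L_k$ and $L_l$ respectively,
and subtract. This gives
\[
 \alpha^j_i\beta^j_m+\alpha^j_m\beta^j_i=0\qquad(i\neq m).
\]
It follows that $\bm{\alpha}^j$ vanishes outside $S_j$, and that any two of
the ratios $\alpha^j_i/\beta^j_i$, $i\in S_j$, sum to zero. Hence either
$\bm{\alpha}^j=0$, or $|S_j|=2$ and $\bm{\alpha}^j$ has support $S_j$.

If $\bm{\alpha}^j=0$, then $\bm{\alpha}^k=-\bm{\beta}^l\neq0$, so $S_k=S_l$ has
two elements. Rows $j,k,l$ would then all be supported on two columns,
contrary to their independence. The same applies to $k$ and $l$, and so
$|S_j|=|S_k|=|S_l|=2$. If one of the three rows had two nonzero entries, all
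three would again be supported on two columns. Thus $A$ is monomial on $\cU$.
But then $\nabla_{\by}^2Q$ is diagonal, and \eqref{eq:psi} gives
$\psi L_jL_k=0$ on an open set, a contradiction.

Hence $\Phi$ is affine on the interval $Q(\cS\times\cS)$, which is the first
assertion. The Hessians of $Q$ in Lemma~\ref{le:add} are then diagonal
wherever $Q$ is smooth, and that lemma gives sufficiency. Necessity was shown
in Appendix~\ref{app:main}. For $d=2$, the scores in Appendix~\ref{app:low}
satisfy $\tQ=2(e^Q-1)$, so both assertions fail. \qed

\section{Proof of Theorem~\ref{th:graph}}
\label{app:graph}

We use the following form of the uniqueness theorem for graphons (see
\citealp{bcl}, and \citealp[Sections~6 and~8]{janson}). If two symmetric
measurable $[0,1]$-valued kernels $W,\tilde W$ on Borel probability spaces
generate the same random graph distribution for every $n$, then the two
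probability measures have a coupling $\Pi$ such that
$W(\bs,\bv)=\tilde W(\by,\bz)$ for $\Pi\otimes\Pi$-almost all
$((\bs,\by),(\bv,\bz))$. With sign links, this implies $Q\tQ\geq0$ almost
everywhere for $\Pi\otimes\Pi$. The theorem thus follows from the next lemma.

\begin{Lemm}\label{le:couple}
Let two models satisfy (C1)--(C3). Let $\Pi$ be a coupling of $\nu$ and
$\tilde\nu$ such that $Q(\bs,\bv)\tQ(\by,\bz)\geq0$ almost everywhere for
$\Pi\otimes\Pi$. Then $d=\tilde d$, and the support of $\Pi$ is the graph of a
homeomorphism $\sigma$ between the closures of $\cS$ and $\tilde{\cS}$. It
restricts to a diffeomorphism $\cS\to\tilde{\cS}$ satisfying \eqref{eq:sign}.
\end{Lemm}
\begin{proof}
\emph{Continuity.} The support $\Gamma$ of $\Pi$ is compact and projects onto
both closures. By continuity, $Q\tQ\geq0$ on $\Gamma\times\Gamma$. Suppose
that $(\bs,\by),(\bs,\by')\in\Gamma$ with $\by\neq\by'$. By (C2), there is a
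nonempty open set of $\bz$ with $\tQ(\by,\bz)\tQ(\by',\bz)<0$. Every
$(\bv,\bz)\in\Gamma$ with $\bz$ in this set has $Q(\bs,\bv)=0$. Then
$Q(\bs,\cdot)$ vanishes on a set of positive $\nu$-measure, contrary to (C1).
By symmetry, $\Gamma$ is the graph of a bijection $\sigma$, which is a
homeomorphism by compactness. Invariance of domain gives $d=\tilde d$ and
$\sigma(\cS)=\tilde{\cS}$.

At a regular point of $\Sigma_{\bs}$, the function $Q(\bs,\cdot)$ changes
sign, so $\tQ$ vanishes at the image pair. By (C3) and symmetry,
\begin{equation}
 \sigma(\Sigma_{\bs})=\tilde\Sigma_{\sigma(\bs)}\qquad(\bs\in\cS).
 \label{eq:sigma}
\end{equation}

\emph{Charts.} Call a boundary pair \emph{doubly regular} if it and its image
are regular. For each $\bs$, such pairs form a dense open subset of
$\Sigma_{\bs}$. By Lemma~\ref{le:span}, applied to each model in its own
coordinates, they remain dense and open if we require the gradients in the two
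models to avoid finitely many given hyperplanes.

Fix $\bs^0\in\cS$. We can thus successively choose doubly regular partners
$\bv^0,\dots,\bv^d$ of $\bs^0$ such that any $d$ of the gradients
$\nabla_{\bs}Q(\bs^0,\bv^k)$ are independent, and likewise in the second
model. In the same way, choose for each $k$ doubly regular partners
$\bs^{k,1},\dots,\bs^{k,d-1}$ of $\bv^k$ such that the gradients
$\nabla_{\bv}Q(\bs^{k,l},\bv^k)$ and $\nabla_{\bv}Q(\bs^0,\bv^k)$ form a
basis, again in both models.

Near $\bv^k$, the set $\bigcap_l\Sigma_{\bs^{k,l}}$ is a smooth curve
transversal to $\Sigma_{\bs^0}$. For $\bs$ near $\bs^0$, it meets
$\Sigma_{\bs}$ in exactly one nearby point. The curve parameter $\tau_k(\bs)$
of this point is smooth, and $\nabla\tau_k(\bs^0)$ is a nonzero multiple of
$\nabla_{\bs}Q(\bs^0,\bv^k)$. We normalize $\tau_k(\bs^0)=0$ and define
$\tilde\tau_k$ from the image points. By \eqref{eq:sigma}, $\sigma$ maps each
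curve homeomorphically to its counterpart, and
\[
 \tilde\tau_k\circ\sigma=\varphi_k\circ\tau_k\qquad(k=0,\dots,d)
\]
for continuous, strictly monotone functions $\varphi_k$. Any $d$ of the
$\tau_k$ form a chart, as do any $d$ of the $\tilde\tau_k$.

\emph{Smoothness.} This step is the classical rigidity argument for webs
\citep{hkm,dj}. Express $\tau_0$ through $\tau_1,\dots,\tau_d$ and set
$\tau_3=\dots=\tau_d=0$. Doing the same in the second model gives, near the
origin,
\[
 \varphi_0(G(a,b))=\tilde G(\varphi_1(a),\varphi_2(b)),
\]
where $G,\tilde G$ are smooth with nonzero partial derivatives. Solving
$u=G(a,b)$ as $b=h(u,a)$, we get
$\varphi_0(u)=\tilde G(\varphi_1(a),\varphi_2(h(u,a)))$.

By Lebesgue's theorem, the monotone function $\varphi_2$ is differentiable at
some $b^*$ as close to $0$ as we wish. For $u$ near $0$, define the smooth
function $a(u)$ by $G(a(u),b^*)=u$. Holding $a$ fixed at this value shows that
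$\varphi_0$ is differentiable at $u$, with
\[
 \varphi_0'(u)=\partial_2\tilde G\bigl(\varphi_1(a(u)),\varphi_2(b^*)\bigr)\,
 \varphi_2'(b^*)\,\partial_1h(u,a(u)).
\]
The equation $\varphi_0(u)=\tilde G(\varphi_1(a(u)),\varphi_2(b^*))$ expresses
$\varphi_1(a(u))$ as a smooth function of $\varphi_0(u)$. So $\varphi_0'(u)$ is
a smooth function of $(u,\varphi_0(u))$, and $\varphi_0$ is smooth. By
symmetry, all $\varphi_k$ and their inverses are smooth. Hence $\sigma$ is a
diffeomorphism near $\bs^0$. Finally, \eqref{eq:sign} follows from
$Q\tQ\geq0$ and (C1).
\end{proof}

\section{Proof of Corollary~\ref{co:est}}
\label{app:est}

Write $W_{kl}=W(\bs_k,\bs_l)$ and $c_{kl}=\sgn Q(\bs_k,\bs_l)$. Let $\zeta$ be
the symmetric matrix with entries $w_{kl}-W_{kl}$ and zero diagonal. The
following standard facts hold almost surely:
\begin{enumerate}
\item[(i)] The empirical distribution of the $\bs_k$ is eventually within
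 $1/\log n$ of $\nu$, since the convergence rate on a bounded domain is
 polynomial.
\item[(ii)] $\|\zeta\|_{\mathrm{op}}=o(n)$ and
 $\sum_{k<l}\zeta_{kl}c_{kl}=o(n^2)$, since the entries of $\zeta$ are
 bounded, centered and independent given the latent vectors.
\item[(iii)] For each rational $\eta>0$, the fraction of pairs with
 $|W_{kl}-\frac12|<\eta$ converges to the probability of this event, by the
 law of large numbers for U-statistics. This probability tends to $0$ with
 $\eta$.
\end{enumerate}
Let $(\hat Q,\hat\nu)$ be the fitted model, and put
$\hat c_{kl}=\sgn\hat Q(\hat{\by}_k,\hat{\by}_l)$. Every subsequence has a
further subsequence along which $(\hat Q,\hat\nu)$ converges to some
$(\tQ,\tilde\nu)\in\mathcal{M}$, and the empirical distribution $\Pi_n$ of the
pairs $(\bs_k,\hat{\by}_k)$ converges to a coupling $\Pi$ of $\nu$ and
$\tilde\nu$. It suffices to prove the claim along such a subsequence.

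Since $\tQ$ is continuous and almost everywhere nonzero, for each $\eta>0$
there is a polynomial $g$ with
\[
 \limsup_n\ n^{-2}\sum_{k,l}\bigl|\hat c_{kl}-g(\hat{\by}_k,\hat{\by}_l)\bigr|
 \leq\eta .
\]
The matrix $(g(\hat{\by}_k,\hat{\by}_l))$ has bounded rank and bounded
entries. By (ii), we conclude that $\sum_{k<l}\zeta_{kl}\hat c_{kl}=o(n^2)$.
By (i), the true model and positions are eventually feasible. Comparing the
values of \eqref{eq:score} gives
\[
 0\geq\sum_{k<l}\Bigl(w_{kl}-\frac12\Bigr)(c_{kl}-\hat c_{kl})
 =\sum_{k<l}\Bigl|W_{kl}-\frac12\Bigr|\,|c_{kl}-\hat c_{kl}|+o(n^2).
\]
By (iii), the fraction of pairs with $c_{kl}\neq\hat c_{kl}$ tends to zero.
Since $\hat Q\to\tQ$ uniformly, each open set $\{Q\tQ<-\eta\}$ is then null
for $\Pi\otimes\Pi$. By Lemma~\ref{le:couple}, $\Pi$ is supported on the graph
of a map $\sigma$ satisfying \eqref{eq:sign}. By Appendix~\ref{app:main}
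or~\ref{app:five}, $\sigma$ is elementwise. Finally, $\sigma^{-1}$ is
continuous on $\bar{\cS}$, so
$\int\|\bs-\sigma^{-1}(\by)\|\,\mathrm{d}\Pi_n\to0$. \qed

\end{document}
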